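\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\RR{\mathbb{R}}
\newcommand\Ban{\mathcal{B}}
\newcommand\Ext{\mathcal{E}}
\newcommand\Clu{\mathcal{C}_\mu}
\newcommand\Bes{\mathcal{J}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Sharp Convergence Orders of Multi-Kernel Interpolations for Radial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We determine how much is gained by raising the order $m$ of a positive definite multi-kernel. We consider radial kernels on a ball of $\RR^d$ with native space $H^\tau$, $\tau>d$, and Mercer bases that separate off the radial functions. The order of the worst-case uniform error in the fill distance exceeds the classical order $\tau-d/2$ by at most $1/2-1/m$, whatever the dimension. Mat\'ern kernels gain exactly this amount on all quasi-uniform points. In contrast, a radial kernel arbitrarily close to the Mat\'ern kernel gains nothing for any $m$ along a suitable sequence of quasi-uniform points.
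\end{abstract}
\end{frontmatter}

\section{Introduction}

Kernel methods recover a function $f$ from its values on a finite set $X$, and their accuracy is measured by the fill distance $h$ of $X$. Ye \cite{Ye} replaced a kernel $\Phi_2$ by a multi-kernel $\Phi_m$ of even order $m$, built from the Mercer expansion of $\Phi_2$. The worst-case error of the resulting interpolant $s_m$ is, within a factor $2$, a generalized power function $P_m$. Ye proved that $P_m\le P_2$, deduced the error bound $O(h^\gamma)$ for $\Phi_2\in C^{2\gamma}$, and left open how the error decreases as $m$ grows.

For example, take the Mat\'ern kernel $(1+r+r^2/3)e^{-r}$, $r=|x-y|$, on the unit ball of $\RR^3$ with quasi-uniform points. The interpolant $s_2$ requires a linear system, and
\[
\norm{P_2}_\infty\asymp h^{5/2}.
\]
The interpolant $s_4$ requires a cubic system, and we will see that
\[
\norm{P_4}_\infty\asymp h^{11/4},\qquad \norm{P_m}_\infty\ge ch^3\quad\text{for all }m.
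\]

In this article, we answer Ye's question for radial kernels on a ball whose native space is $H^\tau$ with $\tau>d$. The Mercer basis is assumed to separate off the radial functions, as explained in Section~\ref{sec:2}. Theorem~\ref{thm:barrier} shows that no such kernel admits a fill-distance bound better than
\[
h^{(\tau-d/2)+(1/2-1/m)}.
\]
Theorem~\ref{thm:matern} shows that this is the exact order for Mat\'ern kernels on all quasi-uniform points. Theorem~\ref{thm:nogain} constructs a radial kernel, arbitrarily close to the Mat\'ern kernel, for which all $P_m$ have the classical order $h^{\tau-d/2}$ along a sequence of quasi-uniform sets. Consequently, for integers $\gamma\ge d/2$, the exponent in Ye's bound cannot be raised for any $m$, even for radial kernels (Theorem~\ref{thm:ye}).

The recent superconvergence and saturation theorems \cite{KSW,Wenzel} concern smoother targets and $m=2$. For $m>2$, we know of no earlier fill-distance estimate that improves on $P_m\le P_2$, and of no matching lower bound.

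\section{Multi-Kernels and Generalized Power Functions}\label{sec:2}

This section recalls the setting of \cite{XuYe,Ye} and prepares the tools for lower bounds. Throughout, $\Omega\subset\RR^d$ is compact and convex with $0$ in its interior, $\tau>d$, $m\ge2$ is even, and $p:=m/(m-1)$. We write $\ip{\cdot}{\cdot}$ for the $L_2$ product. Constants $c,C>0$ never depend on $m$, on the data points, or on the target function.

Let $\Phi_2$ be a kernel whose native space is $H^\tau(\Omega)$, with an equivalent norm. Denote the orthonormal eigenfunctions of its integral operator on $L_2(\Omega)$ by $e_k$, and write the eigenvalues as $\mu_k^{-2\tau}$. With $\phi_k:=\mu_k^{-\tau}e_k$, let
\[
\Phi_m(z_1,\ldots,z_m):=\sum_k\prod_{i=1}^m\phi_k(z_i),\qquad
\Big\lVert\sum_k\alpha_k\phi_k\Big\rVert_{\Ban^p}:=\norm{\alpha}_{\ell_p}.
\]
Thus $\Ban^2$ is the native space. If $\Omega$ is the unit ball and $\Phi_2$ is radial, then the integral operator preserves the radial functions and their orthogonal complement. In this case \emph{we always take each $e_k$ from one of these two subspaces}, as separation of variables does. This is automatic unless the two subspaces share an eigenvalue.

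Let $X=\{x_1,\ldots,x_n\}\subset\Omega$ have fill distance $h$ and separation distance $q:=\frac12\min_{i\ne j}|x_i-x_j|$. A family of such sets is quasi-uniform if $h/q$ is bounded. By \cite[Theorem 4.3]{Ye}, $s_m$ is the interpolant of least $\Ban^p$ norm. The generalized power function is
\begin{equation}\label{eq:P}
\begin{split}
P_m(x)&:=\min_{\theta\in\RR^n}\Big\lVert\Big(\phi_k(x)-\sum_i\theta_i\phi_k(x_i)\Big)_k\Big\rVert_{\ell_m}\\
&=\sup\{f(x):\norm f_{\Ban^p}\le1,\ f|_X=0\},
\end{split}
\end{equation}
where the equality is the Hahn--Banach theorem. By \cite[Theorem 4.5]{Ye}, $|f(x)-s_m(x)|\le2P_m(x)\norm f_{\Ban^p}$. By \eqref{eq:P}, no method that uses only $f|_X$ has a worst-case error below $P_m(x)$ on the unit ball of $\Ban^p$.

We use two standard inequalities. If $f$ vanishes on a set of sufficiently small fill distance $h$, then \cite[Section 11.6]{Wendland}
\begin{equation}\label{eq:zeros}
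\norm f_2+h^{d/2}\norm f_\infty\le Ch^\tau\norm f_{H^\tau}.
\end{equation}
If $Z\subset\Omega$ is $\delta$-separated and $\delta\le1$, then Stein's extension operator and the scaled Sobolev embedding give
\begin{equation}\label{eq:samp}
\delta^d\sum_{z\in Z}f(z)^2\le C\big(\norm f_2^2+\delta^{2\tau}\norm f_{H^\tau}^2\big).
\end{equation}

\begin{proposition}\label{pro:count}
We have $\sup_x\sum_k|\phi_k(x)|<\infty$, so the summability condition of \cite{Ye} holds. For a radial kernel on the ball and $\Lambda\ge1$, at most $C\Lambda$ radial eigenfunctions have $\mu_k\le\Lambda$.
\end{proposition}
\begin{proof}
A nonzero $f\in\operatorname{span}\{e_k:\mu_k\le\Lambda\}$ satisfies $\norm f_{H^\tau}\le C\Lambda^\tau\norm f_2$. By \eqref{eq:zeros}, it cannot vanish on a set of fill distance $c/\Lambda$. Vanishing on a suitable such set imposes $C\Lambda^d$ linear conditions, and only $C\Lambda$ conditions on radial functions if we use concentric spheres. This bounds both dimensions. Moreover, \eqref{eq:samp} gives $\sum_{\mu_k\le\Lambda}e_k(x)^2\le C\Lambda^d$. Hence the indices with $\Lambda/2<\mu_k\le\Lambda$ contribute at most $C\Lambda^{d-\tau}$ to $\sum_k|\phi_k(x)|$.
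\end{proof}

\begin{proposition}\label{pro:near}
If $q\le1$ and $f\in\Ban^p$, then
\[
|f(x)|\le P_m(x)\norm f_{\Ban^p}+Cq^{-2\tau}\max_X|f|.
\]
\end{proposition}
\begin{proof}
Disjoint bumps interpolate any $y\in\RR^n$ with native norm at most $Cq^{d/2-\tau}|y|$. So the kernel matrix of $\Phi_2$ has eigenvalues at least $cq^{2\tau-d}$. Since $n\le Cq^{-d}$, the interpolant $s_2=\sum c_i\Phi_2(\cdot,x_i)$ of $f$ has $\sum|c_i|\le Cq^{-2\tau}\max_X|f|$. By Proposition~\ref{pro:count}, the same bound holds for $\norm{s_2}_{\Ban^1}$, hence for $\norm{s_2}_{\Ban^p}$ and $\norm{s_2}_\infty$. Apply \eqref{eq:P} to $f-s_2$ and use $P_m\le C$.
\end{proof}

Lower bounds for $P_m$ also apply to a single target function.

\begin{proposition}\label{pro:single}
Fix $m$, point sets $X_j$, and positive numbers $\delta_j\to0$. There is an $f\in\Ban^p$ such that $\norm{f-s_m}_\infty\ge\delta_j\norm{P_m}_\infty$ for $X=X_j$ and infinitely many $j$.
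\end{proposition}
\begin{proof}
Pass to a subsequence with $\sum\delta_j<\infty$. Choose $g_j$ in the unit ball of $\Ban^p$ that vanishes on $X_j$ and has $\norm{g_j}_\infty\ge\frac12\norm{P_m}_\infty$. Let $f:=\sum\pm2\delta_jg_j$ with independent random signs. Reversing the $j$th sign does not change the data on $X_j$, so the $j$th inequality has probability at least $1/2$. (The event is measurable because $s_m$ depends continuously on the data.) By Fatou's lemma, infinitely many of the inequalities hold with probability at least $1/2$.
\end{proof}

\section{Mat\'ern Kernels and Spectral Clusters}\label{sec:3}

This section supplies the estimate needed for the upper bound in Theorem~\ref{thm:matern}. The lower bounds do not use it. Let $\Phi_2(x,y)=G(x-y)$ be the Mat\'ern kernel, normalized by $G*v=(1-\Delta)^{-\tau}v$, so that $\mu_k\ge1$. Functions on $\Omega$ are extended by zero.

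We need an analogue of the spectral cluster bounds for the Laplacian \cite{Hor68,Sogge}. We combine a Rellich identity with Morawetz multipliers in a Morrey-type norm, in the spirit of \cite{PV}. Nonlocal terms are controlled by Savar\'e's variational method \cite{Savare}.

Fix $s:=1/3$ and an integer $N>2\tau+1$. Let $G=\sum_{j\ge0}G_j$ be a smooth radial Littlewood--Paley decomposition, and let $k_\delta(y):=\delta^{-d}(1+|y|/\delta)^{-d-1}$. Then $|\partial^\beta G_j|\le C_\beta2^{j(|\beta|-2\tau)}k_{2^{-j}}$, and the same holds with any faster polynomial decay.

\begin{proposition}\label{pro:ker}
Let $\delta\le1$ and $|\alpha|<2\tau$. Suppose that $\ell(F):=\partial^\alpha F(y)-\int F\,d\nu$ annihilates polynomials of degree less than $N$, where $\nu$ is supported in $B(y,C\delta)$ and has total variation at most $C\delta^{-|\alpha|}$. Then, for bounded $v$,
\[
|\ell(G*v)|\le C\delta^{2\tau-|\alpha|}(K*|v|)(y),
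\]
where $K\ge0$ is independent of $y$ and $\ell$, and $\int K\le C$. For $\alpha=0$ we may take $K=k_\delta$.
\end{proposition}
\begin{proof}
Put $t:=2^j\delta$. Then $\delta^{|\alpha|-2\tau}|\ell(G_j(\cdot-z))|$ is bounded by a constant times the value at $y-z$ of
\[
t^{N-2\tau}k_{2^{-j}}\quad(t\le1),\qquad t^{|\alpha|-2\tau}k_{2^{-j}}+t^{d-2\tau}k_\delta\quad(t>1).
\]
The first bound is Taylor's formula, and the second treats the two terms of $\ell$ separately. Sum over $j$. For $\alpha=0$, use $k_{2^{-j}}\le\max(t^{-1},t^d)k_\delta$.
\end{proof}

For $\kappa\ge1$, let $\norm f_{t,\kappa}:=\norm{(\kappa^2-\Delta)^{t/2}f}_{L_2(\RR^d)}$, with inner product $\ip\cdot\cdot_{t,\kappa}$. Let $\Ext_\kappa f$ be the function of least norm $\norm\cdot_{\tau,\kappa}$ that equals $f$ on $\Omega$. Thus $\Ext_\kappa$ is the orthogonal projection whose kernel consists of the functions vanishing on $\Omega$. Put $a_\kappa(f,g):=\ip{\Ext_\kappa f}{g}_{\tau,\kappa}$. This form is symmetric and depends only on $f|_\Omega$ and $g|_\Omega$.

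\begin{proposition}\label{pro:loc}
For $f,g\in H^{\tau+s}(\RR^d)$, we have
\begin{equation}\label{eq:near}
|a_1(f,g)|\le C\norm f_{\tau-s,1}\norm g_{\tau+s,1}.
\end{equation}
If $g$ is supported in $B(x,5/\kappa)$ and $f$ vanishes on $B(x,6/\kappa)$, then
\begin{equation}\label{eq:far}
|a_1(f,g)|\le C\kappa^{2s}\norm f_{\tau-s,\kappa}\norm g_{\tau-s,\kappa}.
\end{equation}
\end{proposition}
\begin{proof}
We first show that $\Ext_\kappa$ is bounded for $\norm\cdot_{\tau\pm s,\kappa}$, uniformly in $\kappa$. This implies \eqref{eq:near}. In this part, the norm and product are those with index $(\tau,\kappa)$.

For $c\in\Omega$, let $S_t^cg(y):=g(c+e^{-t}(y-c))$. By Plancherel's theorem, $S_t^c$ changes inner products by at most $C|t|\norm f\norm g$ when $|t|\le1$. Let $f\in H^{\tau+1}$ be supported in a fixed ball, and let $w:=f-\Ext_\kappa f$. For $0\le t\le1$, both $w$ and $S_t^cw$ vanish on $\Omega$, by convexity. Hence
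\[
\begin{split}
\norm{S_t^cw-w}^2&=\norm{S_t^cw}^2-\norm w^2-2\ip f{S_t^cw-w}\\
&\le Ct\norm f^2+2\norm{S_{-t}^cf-f}\norm w\le Ct\norm f_{\tau+1,\kappa}\norm f.
\end{split}
\]
The operator $S^0_{-t}S^c_t$ is translation by $(1-e^{-t})c$, and $c$ ranges over a neighborhood of $0$. Therefore
\[
\norm{\Ext_\kappa f(\cdot+z)-\Ext_\kappa f}^2\le C|z|\norm f_{\tau+1,\kappa}\norm f.
\]
A fixed cutoff equal to $1$ on $\Omega$ removes the support condition. Let $Q_j$ be the projection onto the frequencies with $2^j\kappa\le(\kappa^2+|\xi|^2)^{1/2}<2^{j+1}\kappa$. The last estimate gives $\norm{Q_i\Ext_\kappa Q_j}\le C2^{-|i-j|/2}$ for $i>j$, and self-adjointness gives it for $i\le j$. Since $s<1/2$, Schur's test proves the claim.

Let $A_\kappa:=(\kappa^2-\Delta)^\tau$. For $\kappa\le\kappa'\le2\kappa$, we have
\[
a_{\kappa'}(f,g)-a_\kappa(f,g)=\ip{(A_{\kappa'}-A_\kappa)\Ext_{\kappa'}f}{\Ext_\kappa g}.
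\]
The symbol of $A_{\kappa'}-A_\kappa$ is at most $C\kappa^{2s}(\kappa^2+|\xi|^2)^{\tau-s}$. Summing dyadically, we bound $|a_\kappa(f,g)-a_1(f,g)|$ by the right side of \eqref{eq:far}. Finally, take a cutoff $\eta$ at scale $1/\kappa$ with $\eta g=g$ and $\eta f=0$. Then $a_\kappa(f,g)=\ip{[\eta,A_\kappa]\Ext_\kappa f}{\Ext_\kappa g}$. The commutator has order $2\tau-1$, so by scaling this is at most
$C\kappa\norm{\Ext_\kappa f}_{\tau-1/2,\kappa}\norm{\Ext_\kappa g}_{\tau-1/2,\kappa}$. This proves \eqref{eq:far}.
\end{proof}

For $\mu\ge1$, let $\Clu:=\operatorname{span}\{e_k:\mu\le\mu_k<\mu+1\}$.

\begin{proposition}\label{pro:cluster}
Every $v\in\Clu$ satisfies $\norm v_\infty\le C\mu^{(d-1)/2}\norm v_2$.
\end{proposition}
\begin{proof}
Let $\norm v_2=1$, $U:=\mu^{2\tau}G*v$, and $u:=U|_\Omega$. The map $v\mapsto u$ is a bijection of $\Clu$ with $4^{-\tau}\le\norm u_2\le1$ and $\norm{u-v}_2\le C/\mu$. Define
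\[
M(r):=\sup\{\rho^{-1/2}\norm w_{L_2(B(x,\rho))}: w\in\Clu,\ \norm w_2=1,\ x\in\RR^d,\ \rho\ge r\}.
\]
Clearly $M(r)\le r^{-1/2}$. Below, $1/\mu\le r\le1$.

\emph{Step 1: local regularity.} For $x\in\Omega$, $\delta\le1$, and $y\in B(x,3\delta)$, the set $\Omega\cap B(x,\delta)$ contains a ball of radius $c\delta$. So there is a smooth $\varphi$ supported in this ball with
\begin{equation}\label{eq:rep}
|\partial^\beta\varphi|\le C_\beta\delta^{-d-|\alpha|-|\beta|},\qquad \int\varphi\,Q=\partial^\alpha Q(y)\quad\text{if }\deg Q<N.
\end{equation}
Proposition~\ref{pro:ker} with $\delta=1/\mu$ now gives
\[
|\partial^\alpha U|\le C\mu^{|\alpha|}\big(k_\delta*|u|+K*|v|\big),\qquad|\alpha|\le\lceil\tau\rceil,
\]
within distance $3/\mu$ of $\Omega$. In particular,
\begin{equation}\label{eq:reg}
\norm{\nabla u}_{L_2(\Omega)}\le C\mu,\qquad\norm u_\infty\le C\mu^{(d-1)/2}M(1/\mu).
\end{equation}
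It therefore suffices to prove $M(1/\mu)\le C$.

\emph{Step 2: low frequencies.} Put $b(r):=\mu^{-\tau-s}r^{1/2}M(r)$. We claim that
\begin{equation}\label{eq:low}
|\ip vg|\le Cb(r)\norm g_{\tau+s,1/r}\quad\text{if }\operatorname{supp}g\subset B(x,5r).
\end{equation}
Let $\zeta$ be a cutoff at scale $1/\mu$ that equals $1$ on $\Omega$ and is supported within distance $1/\mu$ of $\Omega$. Since $U=\Ext_1U$, we have $\ip vg=\mu^{-2\tau}a_1(\zeta U,g)$. Split $\zeta U=\sum_{2^ir\le1}f_i$ by a smooth dyadic partition of unity centered at $x$. Here $f_i$ is supported in a ball of radius $C2^ir$, and it vanishes on $B(x,6\cdot2^ir)$ if $i\ge1$. Step 1 and Minkowski's inequality give
\[
\norm{f_i}_{\tau-s,\mu}\le C\mu^{\tau-s}(2^ir)^{1/2}M(r).
\]
Use \eqref{eq:near} for $i=0$, and \eqref{eq:far} with $\kappa=1/(2^ir)$ for $i\ge1$. The $i$th term is at most $C2^{i(1/2-2s)}b(r)\norm g_{\tau+s,1/r}$, which is summable because $s>1/4$.

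\emph{Step 3: a positive commutator.} Fix $x\in\Omega$ and a smooth nonincreasing $\psi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. With $t:=|y-x|/r$, put
\[
Z:=(y-x)\psi(t),\quad\omega:=\psi(t)+t\psi'(t),\quad L:=Z\cdot\nabla+\tfrac12\operatorname{div}Z-\tau\omega.
\]
We claim that
\begin{equation}\label{eq:gar}
\ip v{LU}\ge-C\mu^{2\tau}r^{-2s}b(r)^2=-C(\mu r)^{-2s}rM(r)^2.
\end{equation}
Let $\chi$ be a cutoff equal to $1$ on $B(x,4r)$ and supported in $B(x,5r)$. By \eqref{eq:low}, $\norm{\chi v}_{-\tau-s,1/r}\le Cb(r)$. Write
\[
G*v=H*(\chi v)+F,\qquad H:=\sum_{2^jr>1}G_j.
\]
Rescale $B(x,r)$ to the unit ball. The symmetric parts of the operators $r^{-2\tau}L(H*\cdot)$ then form a bounded family of order $-2\tau$, with principal symbol
\[
\tau|\xi|^{-2\tau-2}\big(\xi^T\nabla Z\,\xi-\omega|\xi|^2\big).
\]
This is nonnegative because $\psi'\le0$. The sharp G{\aa}rding inequality \cite[Theorem 18.1.14]{HorIII} bounds such a form below by $-C$ times the squared $H^{-\tau-1/2}$ norm. Scaling back,
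\[
\ip v{L(H*(\chi v))}\ge-Cr^{-1}\norm{\chi v}_{-\tau-1/2,1/r}^2\ge-Cr^{-2s}b(r)^2.
\]
It remains to show that, for $|\alpha|\le N$,
\begin{equation}\label{eq:F}
|\partial^\alpha F|\le Cb(r)r^{\tau-s-d/2-|\alpha|}\quad\text{on }B(x,3r).
\end{equation}
Indeed, \eqref{eq:F} gives $\norm{LF}_{\tau+s,1/r}\le Cr^{-2s}b(r)$, and then \eqref{eq:low} yields \eqref{eq:gar}.

We have $F=\sum_{2^jr\le1}G_j*v+H*((1-\chi)v)$. Applying \eqref{eq:low} at scale $\rho=2^{-j}$, with a partition of unity into balls of radius $\rho$, gives
\[
|\partial^\alpha G_j*v|\le Cb(r)(\rho/r)^{1/2}\rho^{\tau-s-d/2-|\alpha|}.
\]
For $|\alpha|=N$, the sum over $\rho\ge r$ satisfies \eqref{eq:F}. So does the last term of $F$, by the same argument at scale $r$, because at distances at least $r$ from the origin $H$ is $r^{2\tau-d}$ times a smooth, rapidly decaying function of $y/r$. For $|\alpha|<N$, take $\varphi$ from \eqref{eq:rep} with $\delta=r$. Then
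\[
\ip F\varphi=\mu^{-2\tau}\ip u\varphi-\ip{\chi v}{H*\varphi}.
\]
By \eqref{eq:low} for $u$ and $v$, and $1/\mu\le r$, both terms are bounded by the right side of \eqref{eq:F}. Taylor's formula and the case $|\alpha|=N$ complete the proof of \eqref{eq:F}.

\emph{Step 4: monotonicity.} Let $\mathbf n$ be the outer normal and $D:=y\cdot\nabla+d/2$. Plancherel's theorem gives
\[
\ip v{DU}=\tau\mu^{2\tau}\ip v{-\Delta(1-\Delta)^{-\tau-1}v}\le\tau.
\]
By \eqref{eq:reg}, $\frac12\int_{\partial\Omega}(y\cdot\mathbf n)u^2=\ip u{DU}\le C$. Since $y\cdot\mathbf n\ge c$, we obtain $\int_{\partial\Omega}u^2\le C$.

Let $E(r):=\int_\Omega\psi(|y-x|/r)u^2\,dy$, so that $\int_\Omega\omega u^2=-r^2(E/r)'$. The divergence theorem and \eqref{eq:gar} give
\[
-\tau r^2(E/r)'\le\tfrac12\int_{\partial\Omega}|Z|u^2+\int_\Omega|u-v||LU|+C(\mu r)^{-2s}rM(r)^2.
\]
Divide by $r^2$ and integrate over $[r_0,1]$, where $r_0\ge1/\mu$. Since $\int_0^\infty|Z|r^{-2}dr\le2$ at every point, the first two terms contribute at most $C$. Hence
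\[
E(r_0)/r_0\le C+C(\mu r_0)^{-2s}M(r_0)^2.
\]
Taking the supremum over $v$, $x$, and larger radii, we may replace the left side by $M(r_0)^2$. For $r_0=R/\mu$ with a large constant $R\le\mu$, the last term is absorbed. Thus $M(1/\mu)\le R^{1/2}M(R/\mu)\le C$. For $\mu<R$ the bound is trivial.
\end{proof}

\section{Radial Kernels and Concentrated Eigenfunctions}\label{sec:4}

Here $\Omega$ is the unit ball, and we perturb $G$ so that a single eigenfunction concentrates at the center. Smooth kernels with unbounded eigenfunctions are known \cite{Zhou}. Our kernel must in addition be radial, keep the native space, and have eigenfunctions of the largest size that \eqref{eq:samp} permits.

Let $\Bes$ be the Fourier transform of the uniform probability measure on the unit sphere. It vanishes on the spheres of radii $t_1<t_2<\cdots$, where $t_{k+1}-t_k\to\pi$. The normalized Dirichlet eigenfunctions $E_k:=b_k\Bes(t_k\cdot)$ form an orthonormal basis of the radial functions in $L_2(\Omega)$. We have $b_k^2\asymp t_k^{d-1}$, and their normal derivatives $c_k$ on $\partial\Omega$ satisfy $|c_k|\asymp t_k$. Consider
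\begin{equation}\label{eq:Phi}
\Phi:=G+\sum_k\beta_kb_k^2\Bes(t_k\cdot),\qquad\beta_k\ge0.
\end{equation}
On radial functions, the integral operator of $\Phi$ is $T_G+\sum\beta_kE_k\otimes E_k$, where $T_G$ is that of $G$. We write $\Phi\preceq\Psi$ if $\Psi(x-y)-\Phi(x-y)$ is positive semidefinite on $\Omega$.

\begin{proposition}\label{pro:fam}
If $\beta_k\le\varepsilon t_k^{-2\tau}$, then $\Phi$ is radial and positive definite on $\RR^d$, $\Phi\in C^j$ for all integers $j<2\tau-d$, and $G\preceq\Phi\preceq(1+C\varepsilon)G$. In particular, its native space on $\Omega$ is $H^\tau(\Omega)$.
\end{proposition}
\begin{proof}
Only the last inequality needs proof. A finite measure $\nu$ on $\Omega$ is unchanged by a fixed cutoff, so
\[
|\hat\nu(\xi)|^2\le C\int|\hat\nu(\eta)|^2(1+|\xi-\eta|)^{-2\tau-d-1}d\eta.
\]
Integrate this against the spectral measure of $\Phi-G$, which gives mass at most $C\varepsilon(1+|\xi|)^{-2\tau}$ to each ball $B(\xi,1)$. The result is at most $C\varepsilon\int|\hat\nu|^2(1+|\eta|^2)^{-\tau}d\eta$.
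\end{proof}

Fix $0<\varepsilon<1/8$ and a real radial Schwartz function $g$ with $g(0)=1$ and $\operatorname{supp}\hat g\subset B(0,\varepsilon)$. Let
\[
W_\mu(x):=\Bes(\mu x)g(\mu x),\qquad I:=\{k:|t_k-\mu|\le\varepsilon\mu\}.
\]
The Fourier transform of $W_\mu$ is supported where $||\xi|-\mu|\le\varepsilon\mu$.

\begin{proposition}\label{pro:step}
Let $T_0$ be the operator on radial functions of a kernel \eqref{eq:Phi} with finitely many terms. For all large $\mu$, there are $0<\beta_k\le C_0\varepsilon t_k^{-2\tau}$, $k\in I$, such that $T_0+\sum_{k\in I}\beta_kE_k\otimes E_k$ has a simple eigenvalue $\lambda\asymp\mu^{-2\tau}$ with an eigenfunction $f$ satisfying $\norm{f-W_\mu}_2\le\mu^{-8\tau}$. Here $C_0$ and the constants in $\lambda\asymp\mu^{-2\tau}$ depend only on $\tau$.
\end{proposition}
\begin{proof}
Put $A(t):=(1+t)^{-\tau}$, $L:=8\tau+2$, and fix an integer $K>L+2\tau+3$. For $w=\sum_{k\in I}w_kE_k$, define the defect
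\[
\mathcal Dw:=T_0w-\sum_{k\in I}A(t_k^2)w_kE_k.
\]
For large $\mu$, the block $I$ avoids the terms of $T_0$, so $T_0w=T_Gw$.

\emph{Step 1: a vector with small defect and no small coefficient.} Outside $B(0,1/2)$, the functions $W_\mu$ and $G*W_\mu$ are $O(\mu^{-\infty})$ in every Schwartz seminorm. Their integrals over $\RR^d$ against $b_k\Bes(t_k\cdot)$ are some numbers $w_k^0$ and $A(t_k^2)w_k^0$, which vanish for $k\notin I$. Multiply both functions by a radial cutoff that equals $1$ on $B(0,1/2)$ and is supported inside $\Omega$. Integration by parts shows that these integrals change by $O(\mu^{-\infty}k^{-1})$. Hence $w^0:=\sum_Iw^0_kE_k$ satisfies
\[
\norm{w^0-W_\mu}_2+\norm{\mathcal Dw^0}_2=O(\mu^{-\infty}).
\]
For $k,\ldots,k+K\in I$, let $V_k=\sum_{l=k}^{k+K}\gamma_lE_l$ be a unit vector with $\gamma_lc_l$ proportional to $\prod_{l'\ne l}(t_l^2-t_{l'}^2)^{-1}$, where $l'$ runs over the same indices. Then all $|\gamma_l|\ge c$, and $\sum\gamma_lc_lt_l^{2j}=0$ for $j<K$. So $\Delta^jV_k$ has zero Cauchy data on $\partial\Omega$ for $j<K$, and extension by zero commutes with $\Delta^j$ on $V_k$ for $j\le K$. The Taylor polynomial $Q$ of $A$ at $t_k^2$ of degree $K-1$ satisfies
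\[
|A(t)-Q(t)|\le C\mu^{-2K}|t-t_k^2|^K\quad\text{for all }t\ge0.
\]
Also $\norm{(\Delta+t_k^2)^KV_k}_2\le C\mu^K$. Comparing both terms of $\mathcal DV_k$ with $Q(-\Delta)V_k$ gives $\norm{\mathcal DV_k}_2\le C\mu^{-K}$.

Let $w:=w^0+\mu^{-L}\sum\theta_kV_k$ with independent uniform $\theta_k\in[0,1]$. Each $w_l$, $l\in I$, has a probability density bounded by $C\mu^L$. Since $|I|\le C\mu$, some choice of $\theta$ gives
\begin{equation}\label{eq:w}
\min_{I}|w_l|\ge c\mu^{-L-1},\quad\norm{\mathcal Dw}_2\le C\mu^{-K},\quad\norm{w-W_\mu}_2\le C\mu^{1-L}.
\end{equation}

\emph{Step 2: an exact eigenfunction.} By Proposition~\ref{pro:count}, the interval
$A((1-\varepsilon)^2\mu^2)\,[1+\varepsilon,1+2\varepsilon]$ contains a subinterval at distance at least $c\mu^{-2\tau-1}$ from the spectrum of $T_0$. For $\lambda$ in this subinterval, put
\[
y_k:=(\lambda-A(t_k^2))w_k,\qquad f:=(\lambda-T_0)^{-1}\sum_Iy_kE_k,\qquad\beta_k:=\frac{y_k}{\ip f{E_k}}.
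\]
We have $f-w=(\lambda-T_0)^{-1}\mathcal Dw$, so $\norm{f-w}_2\le C\mu^{-L-2}$. By \eqref{eq:w}, $\beta_k=(1+o(1))(\lambda-A(t_k^2))$ uniformly on $I$, and $\norm{f-W_\mu}_2=o(\mu^{-8\tau})$. This gives the required bounds, and they persist under sufficiently small changes of $y$. By construction,
\[
T_0f+\sum_I\beta_k\ip f{E_k}E_k=\lambda f.
\]

\emph{Step 3: simplicity.} Let $R_{kl}:=\ip{(\lambda-T_0)^{-1}E_k}{E_l}$. We first arrange that $R_{kl}\ne0$ for distinct $k,l\in I$. This function of $\lambda$ is analytic off the spectrum and equals $\lambda^{-2}\ip{T_GE_k}{E_l}+O(\lambda^{-3})$ at infinity. The zero extension of $E_k$ has Fourier transform proportional to $\Bes(\xi)/(|\xi|^2-t_k^2)$. Since $E_k$ and $E_l$ are orthogonal in both $L_2$ and $H_0^1$, the integral $\int A(|\xi|^2)\hat E_k\hat E_l$ is unchanged if we subtract from $A$ its linear interpolant at $t_k^2$ and $t_l^2$. By strict convexity of $A$, the new integrand has constant sign. Hence $\ip{T_GE_k}{E_l}\ne0$, and all but countably many $\lambda$ are suitable.

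Every eigenfunction with eigenvalue $\lambda$ has the form $(\lambda-T_0)^{-1}\sum_Iy_kz_kE_k$. Since $1/\beta_k=(Ry)_k/y_k$, the eigenvalue equation becomes
\[
\sum_{l\in I}R_{kl}y_l(z_k-z_l)=0,\qquad k\in I.
\]
Fix $k_0\in I$, set $z_{k_0}=0$, and omit the equation with $k=k_0$. The determinant of the remaining system is a polynomial in $y$. At the $k_0$th unit vector it equals $\prod_{k\ne k_0}R_{kk_0}\ne0$. So it is nonzero after an arbitrarily small change of $y$. Then only constant $z$ solve the full system, and $\lambda$ is simple.
\end{proof}

\section{Lower Bounds, Exact Orders, and Counterexamples}

We now turn to the power functions. Put
\[
\sigma_m:=\tau-\frac d2+\frac12-\frac1m.
\]
The first theorem applies to every radial kernel with native space $H^\tau$. Its proof adapts the band-limited interpolation argument of Narcowich and Ward \cite{NW} to the radial Mercer eigenfunctions.

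\begin{theorem}\label{thm:barrier}
Let $\Phi_2$ be a radial kernel on the unit ball with native space $H^\tau$, $\tau>d$, and a basis as in Section~\ref{sec:2}. If $X$ lies on the spheres $|x|=i/J$, $1\le i\le J$, then
\[
P_m(0)\ge cJ^{-\sigma_m}\quad\text{for all even }m.
\]
In particular, there are quasi-uniform sets with $h\asymp1/J$ and $P_m(0)\ge ch^{\sigma_m}$.
\end{theorem}
\begin{proof}
For radial $f$, let $Rf\in\RR^{J+1}$ list its values at the radii $i/J$, $0\le i\le J$. Put $|y|_*^2:=\sum_i(1+i)^{d-1}y_i^2$. Choose a smooth even $\eta$ supported in $(-1/2,1/2)$ and equal to $1$ near $0$, and let $Sy(x):=\sum_iy_i\eta(J|x|-i)$. Then
\[
RSy=y,\qquad\norm{Sy}_{\Ban^2}\le CJ^{\tau-d/2}|y|_*.
\]
The norm estimate is immediate for Sobolev norms of integer order and follows by interpolation for order $\tau$.

Let $\Pi$ be the projection onto the $e_k$ with $\mu_k\le KJ$, where $K\ge1$. The radial function $F:=(1-\Pi)Sy$ has $\norm F_2\le(KJ)^{-\tau}\norm{Sy}_{\Ban^2}$. There is a $1/J$-separated set with at least $c(1+i)^{d-1}$ points on the $i$th sphere. Applying \eqref{eq:samp} to this set with $\delta=1/(KJ)$ gives
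\[
|y-R\Pi Sy|_*=|RF|_*\le CK^{d/2-\tau}|y|_*.
\]
Fix $K$ so that the last factor is at most $1/2$. By the Neumann series, some $y$ with $|y|_*\le2$ has $R\Pi Sy=(1,0,\ldots,0)$. Thus $f:=\Pi Sy$ vanishes on $X$ and $f(0)=1$. By Proposition~\ref{pro:count}, $f$ has at most $CJ$ nonzero coefficients. H\"older's inequality gives
\[
\norm f_{\Ban^p}\le(CJ)^{1/2-1/m}\norm f_{\Ban^2}\le CJ^{\sigma_m},
\]
and \eqref{eq:P} proves the bound. For the last assertion, take a maximal $1/J$-separated subset of each sphere.
\end{proof}

For Mat\'ern kernels this order is attained, and no other quasi-uniform points do better.

\begin{theorem}\label{thm:matern}
Let $\Phi_2$ be the Mat\'ern kernel with $\tau>d$ on the unit ball, with a basis as in Section~\ref{sec:2}. For every $X$ with sufficiently small $h$ and all even $m$,
\[
cq^{\sigma_m}\le\norm{P_m}_\infty\le Ch^{\sigma_m}.
\]
The upper bound holds on every compact convex domain and for every eigenbasis.
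\end{theorem}
\begin{proof}
For the upper bound, fix $x\in\Omega$. Local polynomial reproduction \cite[Theorem 3.14]{Wendland} gives weights with $\sum|\theta_i|\le C$, supported on points within distance $Ch$ of $x$, such that $\ell:=\delta_x-\sum\theta_i\delta_{x_i}$ annihilates polynomials of degree less than $N$. For $v\in\Clu$ and $u:=\mu^{2\tau}(G*v)|_\Omega$, Propositions~\ref{pro:ker} and~\ref{pro:cluster} give
\[
|\ell(u)|\le C\min\{\norm u_\infty,(\mu h)^{2\tau}\norm v_\infty\}\le C\min(1,\mu h)^{2\tau}\mu^{(d-1)/2}\norm u_2.
\]
Put $\sigma:=\tau-(d-1)/2>1$. By duality in $\Clu$,
\[
\Big(\sum_{\mu\le\mu_k<\mu+1}\ell(\phi_k)^2\Big)^{1/2}\le C\mu^{-\sigma}\min(1,\mu h)^{2\tau}.
\]
Therefore
\[
P_m(x)^m\le C^m\sum_{\mu=1}^\infty\mu^{-m\sigma}\min(1,\mu h)^{2\tau m}\le C^mh^{m\sigma-1},
\]
and $\sigma-1/m=\sigma_m$.

For the lower bound, note that $q\le Ch$ is small and that the open ball $B(0,q)$ contains at most one data point. Hence one of the annuli $q/8<|x|<q/4$ and $q/2<|x|<q$ misses $X$. Let $b:=(\Delta^Nb_0)(\cdot/q)$ be supported in this annulus, where $b_0$ is one of two fixed smooth radial bumps, normalized so that $\norm b_\infty=1$. Put $g:=(1-\Delta)^\tau b$ and $f:=G*(g1_\Omega)$.

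Away from the origin, the convolution kernel of $(1-\Delta)^\tau$ is smooth with bounded derivatives. Integration by parts gives $|g|\le Cq^{2N}$ outside $\Omega$, and so $\norm{f-b}_\infty\le Cq^{2N}$. Moreover, $\norm f_2\le Cq^{d/2}$ and $\norm g_2\le Cq^{d/2-2\tau}$. The coefficients of $f$ are
\[
\alpha_k=\mu_k^\tau\ip f{e_k}=\mu_k^{-\tau}\ip g{e_k},
\]
and they vanish unless $e_k$ is radial. Summing over dyadic $\Lambda$ and using Proposition~\ref{pro:count}, we obtain
\[
\norm f_{\Ban^p}\le Cq^{d/2}\sum_\Lambda\Lambda^{1/2-1/m}\min(\Lambda^\tau,\Lambda^{-\tau}q^{-2\tau})\le Cq^{-\sigma_m}.
\]
At a point where $|b|=1$, Proposition~\ref{pro:near} now gives $1\le Cq^{-\sigma_m}P_m(x)+Cq^{2N-2\tau}$. The last term is at most $1/2$ for small $q$.
\end{proof}

The gain can be destroyed by an arbitrarily small radial perturbation.

\begin{theorem}\label{thm:nogain}
Let $\Omega$ be the unit ball, $\tau>d$, and $\varepsilon>0$. There are a radial positive definite function $\Phi$ on $\RR^d$, of class $C^j$ for all integers $j<2\tau-d$, with
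\[
G\preceq\Phi\preceq(1+\varepsilon)G,
\]
and quasi-uniform sets $X_j$ with fill distances $h_j\to0$, such that for $\Phi_2(x,y)=\Phi(x-y)$, every basis as in Section~\ref{sec:2}, and all even $m$,
\[
ch_j^{\tau-d/2}\le P_m(0)\le\norm{P_2}_\infty\le Ch_j^{\tau-d/2}.
\]
\end{theorem}
\begin{proof}
Start from $G$ and apply Proposition~\ref{pro:step} repeatedly, with a small multiple of $\varepsilon$ in place of $\varepsilon$, at frequencies $\mu=\Lambda_1<\Lambda_2<\cdots$ with disjoint blocks. On radial functions, all terms added after step $j$ together have operator norm at most $C\Lambda_{j+1}^{-2\tau}$. A simple eigenvalue and its eigenfunction are stable under small perturbations. So if the $\Lambda_j$ grow fast enough, the limit operator has, for each $\mu=\Lambda_j$, an eigenvalue $\asymp\mu^{-2\tau}$ that is simple on radial functions and has an eigenfunction $f$ with $\norm{f-W_\mu}_2\le2\mu^{-8\tau}$. Proposition~\ref{pro:fam} gives the stated properties of $\Phi$.

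By simplicity, $f$ is a multiple of a single $e_k$. Hence, for every $p$,
\[
\norm f_{\Ban^p}=\mu_k^\tau\norm f_2\le C\mu^{\tau-d/2}.
\]
In particular, $\norm{f-W_\mu}_{H^\tau}\le C\mu^\tau$. Inequality \eqref{eq:samp} with one point and $\delta=\mu^{-8}$ gives $\norm{f-W_\mu}_\infty\le C\mu^{-3\tau}$.

We have $W_\mu(0)=1$, and $W_\mu$ vanishes on the spheres $|x|=t_i/\mu$. Let $X_j$ consist of a maximal $1/\mu$-separated subset of each such sphere in $\Omega$. Then $h_j\asymp q\asymp1/\mu$, and Proposition~\ref{pro:near} gives
\[
1\le C\mu^{\tau-d/2}P_m(0)+C\mu^{-\tau}.
\]
This is the lower bound. The upper bounds follow from $P_m\le P_2$ and \eqref{eq:zeros}.
\end{proof}

\begin{theorem}\label{thm:ye}
Let $\gamma\ge d/2$ be an integer and $\gamma'>\gamma$. On the unit ball, there are a radial kernel $\Phi_2\in C^{2\gamma}$ that satisfies all assumptions of \cite[Theorem 4.6]{Ye} and quasi-uniform sets $X_j$ with $h_j\to0$ such that, for each even $m$, some $f\in\Ban^p$ has
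\[
\limsup_{j\to\infty}h_j^{-\gamma'}\norm{f-s_m}_\infty=\infty.
\]
\end{theorem}
\begin{proof}
Choose $\tau$ with $\gamma<\tau-d/2<\gamma'$. Then $\tau>d$ and $2\gamma<2\tau-d$. Apply Theorem~\ref{thm:nogain}, Proposition~\ref{pro:count}, and Proposition~\ref{pro:single} with $\delta_j=1/\log(1/h_j)$.
\end{proof}

By Proposition~\ref{pro:single}, the exponent $\sigma_m$ in Theorems~\ref{thm:barrier} and~\ref{thm:matern} likewise cannot be raised for individual targets in $\Ban^p$. Our lower bounds use the symmetry of the ball and are stated in terms of $h$ and $q$. It remains open whether Mat\'ern multi-kernels gain more than half an order on other domains, or on the ball with graded points when the error is measured by the number of points.

\end{document}
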